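\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Ex}[Th]{Example}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sp}{\mathcal{S}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Weak Positive Curvature of Wasserstein Spaces:\\ Rigidity and a Sharp Substitute}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To prove consistency of Wasserstein nearest neighbor classifiers, Ponnoprat introduced weakly positively curved (WPC) spaces and showed that the $p$-Wasserstein space over $\R^n$ is WPC for $p=1$ and $p=2$. We ask which Wasserstein spaces have this property. For $1<p<\infty$ and a non-branching Polish geodesic space $X$, we show that $\W_p(X)$ is WPC if and only if either $X$ is an interval, or $p=2$ and $X$ has non-negative curvature in the sense of Alexandrov. Measures with two atoms already force this conclusion. It follows that Busemann concavity does not pass to quotients by isometric actions, which answers a question of Kell. We then find what replaces the WPC inequality for $p\neq2$. Over every non-negatively curved base space it holds in a H\"older form with exponent $\max\{p/2,2/p\}$, and this exponent is optimal already in the plane. The H\"older form is enough to extend Ponnoprat's consistency criterion to every $p$.

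\smallskip\noindent
2020 Math Subject Classification: 49Q22, 53C23, 62H30
\end{abstract}

\section{Introduction}

Let $(X,d)$ be a Polish metric space, that is, a complete and separable one, and let $p\in[1,\infty)$. The Wasserstein space $\W_p(X)$ consists of the Borel probability measures on $X$ with finite $p$-th moment, with the distance
\[
W_p(\mu,\nu)=\inf_{\pi}\Big(\int_{X\times X}d(x,y)^p\,d\pi(x,y)\Big)^{1/p},
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. See \cite{AGS,Villani} for background.

In his study of the $k$-nearest neighbor ($k$-NN) classifier on these spaces, Ponnoprat \cite[Section 6]{Ponnoprat} needed to slide a family of points towards a common center without losing their relative separation. He isolated the property that permits this.

\begin{Def}
A metric space is \emph{weakly positively curved} (WPC) if for any three points $x_1,x_2,x_3$ there exist constant speed geodesics $x^t_{1,2}$ from $x_1$ to $x_2$ and $x^t_{1,3}$ from $x_1$ to $x_3$ such that
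\begin{equation}\label{eq:wpc}
d(x^t_{1,2},x^t_{1,3})\geq t\,d(x_2,x_3)\qquad\text{for all }t\in[0,1].
\end{equation}
A geodesic space is \emph{Busemann concave} \cite{Kell,HanYin} if \eqref{eq:wpc} holds for every choice of the two geodesics.
\end{Def}

He proved that $\W_1(\R^n)$ and $\W_2(\R^n)$ are WPC. His consistency theorems for measures on a finite set, for Gaussian measures and for finite wavelet series are confined to $p=1$ or $p=2$ because they rest on these two facts. The two proofs are unrelated: the first uses mixtures of measures, and the second uses the non-negative Alexandrov curvature of $\W_2(\R^n)$.

This work answers the following question: \emph{for which $p$ and $X$ is $\W_p(X)$ a WPC space?}

There are good reasons to expect a generous answer. Every normed space is WPC, so \eqref{eq:wpc} does not distinguish $L^2$ from $L^p$. The space $\W_p(\R^n)$ is a metric quotient of an $L^p$ space, and lower curvature bounds usually survive quotients. One might therefore guess that $\W_p(\R^n)$ is WPC for every $p$, or at least for $1\leq p\leq 2$.

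Our main result is that, apart from intervals, the opposite is true. The exponents $1$ and $2$ are the only possible ones, and for $p=2$ the weak inequality \eqref{eq:wpc} on $\W_2(X)$ forces the full Alexandrov inequality on $X$. We assume only that $X$ is geodesic and non-branching; no smoothness, local compactness or bound on the dimension is needed. We also determine how badly \eqref{eq:wpc} fails for the other exponents.

\subsection{Prior work}

The space $\W_2(X)$ has non-negative Alexandrov curvature if and only if $X$ does. This is due to Sturm \cite{Sturm}, to Lott and Villani \cite{LV} for compact manifolds, and to Ambrosio, Gigli and Savar\'e \cite[Section 7.3]{AGS} for Hilbert spaces. The ``only if'' part is immediate, since $X$ sits in $\W_2(X)$ as the set of Dirac masses. For the WPC property, the same observation gives only that $X$ is WPC.

For $p\neq 2$, Bauer, M\'emoli, Needham and Nishino \cite{BMNN} recently ruled out lower Alexandrov curvature bounds for Wasserstein spaces, by finding an $\ell^p$ rectangle in an ultratangent space. Such a rectangle satisfies \eqref{eq:wpc} with equality, as does all of $\W_p(\R)$, so our question needs a different obstruction.

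Busemann concave spaces were studied by Kell \cite{Kell}, and their structure theory has been developed by Han and Yin \cite{HanYin}, whose form of the definition we use. Kell showed that the class is closed under strictly convex products. He asked whether it is closed under quotients by isometric actions \cite[Section 2.1]{Kell}.

For $p>1$, geodesics in Wasserstein spaces over non-branching spaces do not branch \cite[Corollary 7.32]{Villani}. Our positive result is a sharp quantitative form of this fact under non-negative curvature. Its starting point, the exchange of endpoints between two nearby trajectories, is that of the Monge--Mather shortening lemma \cite[Chapter 8]{Villani}. The exponents $p/2$ and $2/p$ are familiar from the H\"older continuity of metric projections in $L^p$ \cite{Bjornestal}.

On the statistical side, Pestov \cite{Pestov} completed the proof that, in a Polish space, universal consistency of $k$-NN is equivalent to $\sigma$-finite metric dimension. The role of \eqref{eq:wpc} in \cite{Ponnoprat} is to verify this condition.

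\subsection{The main results}

We first recall the stronger curvature condition.

\begin{Def}
A geodesic space $X$ is \emph{positively curved} (PC), or has non-negative Alexandrov curvature, if for every geodesic $\gamma$, every $z\in X$ and every $t\in[0,1]$,
\begin{equation}\label{eq:pc}
d(z,\gamma_t)^2\geq(1-t)\,d(z,\gamma_0)^2+t\,d(z,\gamma_1)^2-t(1-t)\,d(\gamma_0,\gamma_1)^2.
\end{equation}
\end{Def}

The space $\W_1(X)$ is WPC for every Polish $X$, because the argument of \cite{Ponnoprat} uses only Kantorovich--Rubinstein duality. For $p>1$ we have the following classification. Put
\[
\Sp(X)=\left\{\tfrac12(\delta_x+\delta_y)\ \middle|\ x,y\in X\right\}\subseteq\W_p(X).
\]

\begin{Th}\label{th:rigid}
Let $X$ be a non-branching Polish geodesic space and let $1<p<\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $\W_p(X)$ is Busemann concave.
\item[(b)] $\W_p(X)$ is WPC.
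\item[(c)] Any three measures in $\Sp(X)$ admit geodesics in $\W_p(X)$ that satisfy \eqref{eq:wpc}.
\item[(d)] Either $X$ is isometric to an interval of $\R$, or $p=2$ and $X$ is PC.
\end{itemize}
The equivalence of (a) and (d) holds without the non-branching assumption.
\end{Th}

In particular, for $n\geq2$ the space $\W_p(\R^n)$ is WPC exactly when $p\in\{1,2\}$. Over a separable strictly convex Banach space, $\W_2$ is WPC exactly when the norm is Hilbertian.

The space $(\Sp(X),W_p)$ is the quotient of the normalized $\ell^p$ product $X\times X$ by the exchange of the factors. Taking $X=\R^2$ and $p\neq2$ in (c), we obtain a negative answer to Kell's question.

\begin{Cor}
There is a four-dimensional strictly convex normed space whose quotient by a linear isometric involution is not WPC. Hence Busemann concavity does not pass to quotients by isometric actions.
\end{Cor}

Next we turn to what remains true for $p\neq 2$. Set
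\[
\kappa=\max\{p/2,\,2/p\}.
\]

\begin{Th}\label{th:holder}
For every $1<p<\infty$ there is $c_p>0$ with the following property. Let $X$ be a Polish PC space, let $\mu_1,\mu_2,\mu_3\in\W_p(X)$, and suppose that $L=W_p(\mu_1,\mu_2)+W_p(\mu_1,\mu_3)$ is positive. Then all geodesics $\mu^t_{1,2}$ and $\mu^t_{1,3}$ satisfy
\begin{equation}\label{eq:holder}
W_p(\mu^t_{1,2},\mu^t_{1,3})\geq c_p\,t\,L\left(\frac{W_p(\mu_2,\mu_3)}{L}\right)^{\kappa}\qquad\text{for all }t\in[0,1].
\end{equation}
\end{Th}

The bound is linear in $t$, as in \eqref{eq:wpc}, and its constant does not depend on $X$. The exponent cannot be lowered.

\begin{Th}\label{th:sharp}
Fix $p\in(1,\infty)\setminus\{2\}$ and $t\in(0,1)$. There are a constant $C$ and a sequence of triples $\mu_1,\mu_2,\mu_3$ of finitely supported measures on $\R^2$, with unique geodesics $\mu^t_{1,2}$ and $\mu^t_{1,3}$, along which $0<W_p(\mu_2,\mu_3)/L\to0$ and
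\[
W_p(\mu^t_{1,2},\mu^t_{1,3})\leq C\,L\left(\frac{W_p(\mu_2,\mu_3)}{L}\right)^{\kappa}.
\]
\end{Th}

So \eqref{eq:wpc} fails in $\W_p(\R^2)$ at every intermediate time, even if its right side is multiplied by an arbitrarily small constant.

The failure in Theorem~\ref{th:sharp} occurs on thin triangles, and these play no part in the application to $k$-NN. As a result, the consistency criterion of \cite[Section 6]{Ponnoprat} remains valid for every $p$, although its curvature hypothesis does not.

\begin{Cor}\label{cor:knn}
Let $X$ be a Polish PC space, $1<p<\infty$, and $\mathcal F=\bigcup_{n\geq1}\mathcal A_n\subseteq\W_p(X)$. Suppose that for each $n$ there are $s_n,C_n>0$ and an integer $N_n$ with the following property. Every $\mu\in\mathcal F$ can be joined to the points of $\mathcal A_n\cap B(\mu,s_n)$ by geodesics whose union $\mathcal G$ admits a map $\varphi:\mathcal G\to\R^{N_n}$ with
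\[
\|\varphi(\mu)-\varphi(\nu)\|_2\leq W_p(\mu,\nu),\qquad W_p(\nu,\nu')\leq C_n\|\varphi(\nu)-\varphi(\nu')\|_2\qquad(\nu,\nu'\in\mathcal G).
\]
Then the $k$-NN classifier is universally consistent on $(\mathcal F,W_p)$.
\end{Cor}

Section~\ref{sec:prelim} collects the results that we quote. We prove Theorem~\ref{th:rigid} in Section~\ref{sec:rigid}, Theorem~\ref{th:holder} and Corollary~\ref{cor:knn} in Section~\ref{sec:holder}, and Theorem~\ref{th:sharp} in Section~\ref{sec:examples}. One elementary estimate is deferred to Appendix~\ref{app}.

\section{Notations}

A \emph{geodesic} is a map $\gamma:[0,1]\to X$ with $d(\gamma_s,\gamma_t)=|s-t|\,d(\gamma_0,\gamma_1)$. A \emph{segment} is an isometric embedding $\sigma:[0,R]\to X$, and its \emph{interior} is $\sigma((0,R))$. The space $X$ is \emph{non-branching} if two geodesics that agree on $[0,t]$ for some $t>0$ are equal. Intervals may be unbounded or reduced to a point. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$. For a random variable $Z$ we write $\|Z\|_p=(\E|Z|^p)^{1/p}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.

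For a real function $u$ on an interval and $s\neq s'$, we set
\[
\partial u(s;s')=\liminf_{\tau\downarrow0}\frac{u(s+\tau(s'-s))-u(s)}{\tau}.
\]
If $s'>s$, this equals $(s'-s)\,\partial_+u(s)$, where $\partial_+$ is the lower right Dini derivative. A continuous function with $\partial_+u\geq0$ on an open interval is non-decreasing there, and it is strictly increasing if $\partial_+u>0$.

\section{Preliminary results}\label{sec:prelim}

For $p>1$, Wasserstein geodesics come from random geodesics of the base space.

\begin{Th}[Lisini \cite{Lisini}]\label{th:lift}
Let $X$ be a Polish geodesic space and $1<p<\infty$. Then $\W_p(X)$ is geodesic. A curve $(\mu^t)$ in $\W_p(X)$ is a geodesic if and only if there is a random geodesic $\gamma$ in $X$ such that $\gamma_t$ has law $\mu^t$ for all $t$ and $(\gamma_0,\gamma_1)$ is an optimal coupling.
\end{Th}

The WPC property allows a choice of geodesics, so we will test it where there is no choice. By Theorem~\ref{th:lift}, two finitely supported measures are joined by a unique geodesic if their optimal coupling is unique and each coupled pair of points is joined by a unique geodesic. The next lemma supplies such pairs.

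\begin{Lemma}\label{lem:nb}
Let $X$ be non-branching. If $w\neq z$ lies on a geodesic from $x$ to $z$, then the geodesic from $x$ to $w$ is unique. Two distinct segments with the same endpoints have disjoint interiors.
\end{Lemma}

\begin{proof}
Two geodesics from $x$ to $w$, continued by the same geodesic from $w$ to $z$ and then reversed, give geodesics from $z$ to $x$ that agree initially. So they are equal. If two segments with the same endpoints share an interior point, apply the first statement on both sides of that point.
\end{proof}

We also need a classical characterization of subsets of the line.

\begin{Th}[Menger \cite{Menger}; see also \cite{RR}]\label{th:menger}
If a metric space has at least five points and each of its three-point subsets embeds isometrically in $\R$, then the whole space does.
\end{Th}

Finally, a family of closed balls is \emph{disconnected} if no ball contains the center of another. A metric space has \emph{$\sigma$-finite metric dimension} if it is a countable union of sets $\mathcal A_n$ for which there are $s_n>0$ and $\beta_n<\infty$ such that no point of the space lies in more than $\beta_n$ balls of a disconnected family with centers in $\mathcal A_n$ and radii less than $s_n$. We call the $k$-NN classifier \emph{universally consistent} if, for every distribution of labeled data, its expected error tends to the Bayes risk whenever $k\to\infty$ and the ratio of $k$ to the sample size tends to $0$. Distance ties are broken at random.

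\begin{Th}[\cite{AQ,CD}; see also \cite{CKP}]\label{th:knn}
The $k$-NN classifier is universally consistent on every separable metric space of $\sigma$-finite metric dimension.
\end{Th}

\section{$\W_p(X)$ is WPC only in the classical cases}\label{sec:rigid}

Until the proof of Theorem~\ref{th:rigid} at the end of this section, $X$ is a non-branching Polish geodesic space that satisfies condition (c) for a fixed $p\in(1,\infty)$. We first convert (c) into an inequality for the distance from a point to a geodesic. For $p=2$ this inequality yields \eqref{eq:pc}. For $p\neq2$ it shows that the interior of a segment cannot be approached from outside the segment.

\subsection{A test with two atoms}

\begin{Lemma}\label{lem:test}
Let $\gamma$ be a geodesic from $y$ to $x$ and let $z\in X$. Put $h=d(x,y)$, $b=d(y,z)$ and $\ell=d(x,z)$. If
\begin{equation}\label{eq:adm}
0<r<\ell\qquad\text{and}\qquad h^p+r^p<b^p+(\ell-r)^p,
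\end{equation}
then for all $\tau\in[0,1]$,
\begin{equation}\label{eq:test}
d(z,\gamma_\tau)^p\geq(1-\tau)^p(b^p+r^p)-|(1-\tau)r-\tau\ell|^p.
\end{equation}
\end{Lemma}

\begin{proof}
The hypotheses are strict inequalities and the conclusion passes to limits. We may therefore move $y$ slightly along $\gamma$, and move $z$ slightly along a geodesic towards $x$. By Lemma~\ref{lem:nb}, we may thus assume that $x$ is joined to each of $y$ and $z$ by a unique geodesic. Let $\sigma:[0,\ell]\to X$ be the segment from $z$ to $x$, and let $w=\sigma(r)$. The geodesic from $z$ to $w$ is unique as well. Consider
\[
\mu_1=\tfrac12(\delta_x+\delta_z),\qquad\mu_2=\tfrac12(\delta_y+\delta_w),\qquad\mu_3=\delta_z.
\]
Every coupling of $\mu_1$ and $\mu_2$ is a mixture of the two matchings. By \eqref{eq:adm}, the matching $x\mapsto y$, $z\mapsto w$ is strictly cheaper than the other one. Both Wasserstein geodesics are therefore unique, and at time $t=1-\tau$ they are
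\[
\mu^t_{1,2}=\tfrac12(\delta_{\gamma_\tau}+\delta_{\sigma(tr)}),\qquad\mu^t_{1,3}=\tfrac12(\delta_z+\delta_{\sigma(\tau\ell)}).
\]
Matching the atoms in the order written and using (c), we get
\[
d(z,\gamma_\tau)^p+|tr-\tau\ell|^p\geq2W_p^p(\mu^t_{1,2},\mu^t_{1,3})\geq2t^pW_p^p(\mu_2,\mu_3)=t^p(b^p+r^p).\qedhere
\]
\end{proof}

This is a statement about a function of one variable, which we now study on its own.

\begin{Def}
A continuous function $\phi:I\to(0,\infty)$ on an interval is a \emph{$p$-profile} if the following holds for all $s,s'\in I$. With $h=|s'-s|$, $b=\phi(s)$ and $\ell=\phi(s')$, every $r$ satisfying \eqref{eq:adm} satisfies \eqref{eq:test} for all $\tau\in[0,1]$, with $\phi(s+\tau(s'-s))$ in place of $d(z,\gamma_\tau)$.
\end{Def}

By Lemma~\ref{lem:test}, $s\mapsto d(z,\sigma(s))$ is a $p$-profile whenever the segment $\sigma$ avoids $z$. The class of $p$-profiles is invariant under translation and reflection of the variable, and under the rescalings $\phi\mapsto\phi(\lambda\,\cdot)/\lambda$. Since \eqref{eq:adm} is strict, a positive locally uniform limit of $p$-profiles is a $p$-profile.

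At $\tau=0$, the right side of \eqref{eq:test} has value $b^p$ and derivative $p(r^{p-1}\ell-b^p)$. So every $p$-profile satisfies
\begin{equation}\label{eq:der}
\partial\phi(s;s')\geq(r/b)^{p-1}\ell-b\qquad\text{if }0<r\leq\ell\text{ and }h^p+r^p\leq b^p+(\ell-r)^p.
\end{equation}
Non-strict inequalities are allowed here because decreasing $r$ makes them strict. The choice $r=(b^p-h^p)^{1/p}$ gives
\begin{equation}\label{eq:small}
\partial\phi(s;s')\geq\big(1-(h/b)^p\big)^{1-1/p}\,\ell-b\qquad\text{if }0<b^p-h^p\leq\ell^p.
\end{equation}

These bounds are most useful when $\phi(s')\geq\phi(s)$. That is enough to prove concavity.

\begin{Lemma}\label{lem:concave}
Let $u$ be continuous on an interval and let $\lambda\geq0$. Suppose that
\[
\partial u(s;s')\geq u(s')-u(s)-\lambda(s'-s)^2
\]
whenever $s\neq s'$ and $u(s')\geq u(s)$. Then $u(s)-\lambda s^2$ is concave.
\end{Lemma}

\begin{proof}
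If not, there are $\alpha<\beta$ such that $u(s)-\lambda s^2$ lies strictly below its chord throughout $(\alpha,\beta)$. Let $v$ be the affine function that agrees with $u$ at $\alpha$ and $\beta$. Then
\[
G(s)=u(s)-v(s)+\lambda(s-\alpha)(\beta-s)
\]
vanishes at $\alpha$ and $\beta$ and is negative in between. After a reflection we may assume $u(\beta)\geq u(\alpha)$. For $s\in(\alpha,\beta)$ we have $u(s)<v(s)\leq u(\beta)$, so the hypothesis applies with $s'=\beta$:
\[
\partial G(s;\beta)\geq u(\beta)-u(s)-\lambda(\beta-s)^2-\big(v(\beta)-v(s)\big)+\lambda(\alpha+\beta-2s)(\beta-s)=-G(s)>0.
\]
Thus $G$ is increasing on $[\alpha,\beta]$, a contradiction.
\end{proof}

\subsection{The case $p=2$}

\begin{Lemma}\label{lem:two}
If $p=2$, then $X$ is PC.
\end{Lemma}

\begin{proof}
Let $\sigma$ be a segment and $z\in X$. If $z$ lies on $\sigma$, then \eqref{eq:pc} is an equality. Otherwise $\phi=d(z,\sigma(\cdot))$ is a $2$-profile. Restrict it to a subinterval of length less than $\min\phi$. If $\ell\geq b$, then $r=(b^2+\ell^2-h^2)/(2\ell)$ lies in $(0,\ell]$ and satisfies $h^2+r^2=b^2+(\ell-r)^2$. By \eqref{eq:der},
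\[
\partial(\phi^2)(s;s')=2b\,\partial\phi(s;s')\geq2r\ell-2b^2=\ell^2-b^2-h^2.
\]
By Lemma~\ref{lem:concave}, $\phi(s)^2-s^2$ is concave on every such subinterval, and hence on its whole domain. This is \eqref{eq:pc}.
\end{proof}

\subsection{The case $p\neq2$}

\begin{Lemma}\label{lem:entire}
If $p\neq2$, there is no $p$-profile $\phi$ on $\R$ with $\phi(s)+\phi(s')\geq|s-s'|$ for all $s,s'$.
\end{Lemma}

\begin{proof}
Suppose that $\phi$ is such a profile.

\emph{The case $p>2$.} If $\ell\geq b>h$, then \eqref{eq:small} gives
\[
\partial\phi(s;s')\geq\ell-b-\ell b^{-p}h^p.
\]
Fix a compact interval and $\lambda>0$. On all its sufficiently short subintervals, $b>h$ and $\ell b^{-p}h^p\leq\lambda h^2$. By Lemma~\ref{lem:concave}, $\phi(s)-\lambda s^2$ is concave on the compact interval. Letting $\lambda\to0$, we see that $\phi$ is concave on $\R$. A positive concave function on $\R$ is constant, whereas $\phi$ is unbounded.

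\emph{The case $p<2$.} Here we compare the information coming from distant points $s'$ with that coming from nearby ones. The compact intervals $[s-\phi(s),s+\phi(s)]$ intersect pairwise, so they have a common point. After a translation and a rescaling we may assume that
\[
\phi(s)\geq|s|\quad\text{for all }s,\qquad\phi(0)=1.
\]
Fix $0<r<s$ and let $s'\to+\infty$. We have $h=s'-s$ and $\ell\geq s'$, so $\ell-r\geq h+(s-r)$. Since $p>1$, the difference $(\ell-r)^p-h^p$ tends to infinity. Thus \eqref{eq:der} applies for large $s'$ and gives
\[
(s'-s)\,\partial_+\phi(s)\geq\big(r/\phi(s)\big)^{p-1}s'-\phi(s).
\]
Letting $s'\to\infty$ and then $r\to s$, we find $\partial_+(\phi^p)(s)\geq ps^{p-1}$ for all $s>0$. The same holds for the reflected profile. Therefore
\begin{equation}\label{eq:cusp}
\phi(s)^p\geq1+|s|^p\qquad\text{for all }s\in\R.
\end{equation}

Since $p<2$, we can fix $h\in(0,1)$ so small that $(1-h^p)^{p-1}(1+h^p)>1$. At $(s,s')=(0,h)$, the conditions in \eqref{eq:small} hold strictly, and by \eqref{eq:cusp} the right side of \eqref{eq:small} is positive. By continuity, both facts remain true at $(s,s+h)$ for all $s$ near $0$. So $\phi$ is strictly increasing in a neighborhood of $0$. This contradicts \eqref{eq:cusp}, by which $\phi$ has its minimum at $0$.
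\end{proof}

\begin{Lemma}\label{lem:onedim}
If $p\neq2$, then $X$ is isometric to an interval or contains an isometric copy of a circle with its arc-length metric.
\end{Lemma}

\begin{proof}
We first show that the interior of every segment $\sigma:[0,R]\to X$ is open in $X$. Otherwise, there are points $z_n$ off $\sigma$ that converge to some $\sigma(s_*)$ with $0<s_*<R$. Let $\sigma(s_n)$ be a point of $\sigma$ nearest to $z_n$, and let $\epsilon_n=d(z_n,\sigma(s_n))>0$. Then $\epsilon_n\to0$ and $s_n\to s_*$. The functions
\[
\phi_n(s)=\epsilon_n^{-1}d\big(z_n,\sigma(s_n+\epsilon_ns)\big)
\]
are $1$-Lipschitz $p$-profiles whose domains exhaust $\R$. They satisfy $\phi_n\geq\phi_n(0)=1$ and $\phi_n(s)+\phi_n(s')\geq|s-s'|$. A subsequence converges locally uniformly, and its limit contradicts Lemma~\ref{lem:entire}.

It follows that a path can leave the interior of a segment only through an endpoint. So for every $z$ outside the interior of $\sigma$,
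\begin{equation}\label{eq:exit}
d(z,\sigma(s))=\min\{d(z,\sigma(0))+s,\ d(z,\sigma(R))+R-s\}.
\end{equation}

If every three-point subset of $X$ embeds in $\R$, then $X$ is an interval by Theorem~\ref{th:menger} and connectedness. Otherwise there are $x,y,z$ for which all three triangle inequalities are strict. Let $\sigma$ be a segment from $x$ to $y$. It avoids $z$, and the two terms in \eqref{eq:exit} agree at some $s\in(0,R)$. Hence $z$ is joined to $\sigma(s)$ by two distinct segments $\sigma_1,\sigma_2:[0,R']\to X$, one through $x$ and one through $y$. Their interiors are disjoint by Lemma~\ref{lem:nb}. Applying \eqref{eq:exit} to $\sigma_1$ gives
\[
d(\sigma_1(u),\sigma_2(v))=\min\{u+v,\ 2R'-u-v\}.
\]
So $\sigma_1$ and $\sigma_2$ form a circle of length $2R'$.
\end{proof}

\begin{Lemma}\label{lem:circle}
If $p\neq2$, then $X$ contains no isometric copy of a circle.
\end{Lemma}

\begin{proof}
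Suppose it does. After rescaling $X$, the circle is $\R/6\mathbb Z$. By Lemma~\ref{lem:nb}, every arc of length less than $3$ is the only geodesic of $X$ between its endpoints. Since $p-1\neq1/(p-1)$, there are $\alpha,\beta\in\R$ with
\begin{equation}\label{eq:ab}
\alpha+2^{p-1}\beta>0>\alpha+2^{1/(p-1)}\beta.
\end{equation}
For a small $\epsilon>0$, let
\[
\mu_1=\tfrac12(\delta_0+\delta_2),\qquad\mu_2=\tfrac12(\delta_{1-\epsilon\alpha}+\delta_{4-\epsilon\beta}),\qquad\mu_3=\tfrac12(\delta_{1+\epsilon\alpha}+\delta_{4+\epsilon\beta}).
\]
By the first inequality in \eqref{eq:ab},
\[
(1-\epsilon\alpha)^p+(2-\epsilon\beta)^p<(1+\epsilon\alpha)^p+(2+\epsilon\beta)^p.
\]
The two sides are twice the costs of the two matchings of $\mu_1$ with $\mu_2$, and also of $\mu_1$ with $\mu_3$. So both geodesics are unique. The first moves both atoms forwards and the second moves both backwards:
\[
\mu^t_{1,2}=\tfrac12\big(\delta_{t(1-\epsilon\alpha)}+\delta_{2+t(2-\epsilon\beta)}\big),\qquad
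\mu^t_{1,3}=\tfrac12\big(\delta_{2-t(1-\epsilon\alpha)}+\delta_{6-t(2-\epsilon\beta)}\big).
\]
Match the atoms in the order written, and put $\theta=(1-t)/(t\epsilon)$. This gives
\[
2W_p^p(\mu^t_{1,2},\mu^t_{1,3})\leq(2t\epsilon)^pF(\theta),\qquad\text{where }F(\theta)=|\alpha+\theta|^p+|\beta+2\theta|^p.
\]
For small $\epsilon$ we also have $2W_p^p(\mu_2,\mu_3)=(2\epsilon)^pF(0)$. So (c) implies $F(\theta)\geq F(0)$ for all $\theta\geq0$. But $F'(0)/p=J(\alpha)+J(2^{1/(p-1)}\beta)$, where $J(u)=\operatorname{sign}(u)|u|^{p-1}$ is odd and strictly increasing. The second inequality in \eqref{eq:ab} gives $F'(0)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) are trivial. Lemmas~\ref{lem:two}, \ref{lem:onedim} and \ref{lem:circle} prove (c) $\Rightarrow$ (d).

The implication (d) $\Rightarrow$ (a) is known and does not use non-branching. If $X$ is an interval, quantile functions identify $\W_p(X)$ with a convex subset of the strictly convex space $L^p(0,1)$. There geodesics are straight lines and \eqref{eq:wpc} is an equality. If $X$ is PC, then so is $\W_2(X)$ \cite[Proposition 2.10]{Sturm}. In any PC space, applying \eqref{eq:pc} first along a geodesic $\gamma$ and then along a geodesic $\eta$ gives
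\begin{equation}\label{eq:twice}
\begin{split}
d(\gamma_t,\eta_t)^2\geq{}&(1-t)^2d(\gamma_0,\eta_0)^2+t^2d(\gamma_1,\eta_1)^2\\
&+t(1-t)\big[d(\eta_0,\gamma_1)^2+d(\gamma_0,\eta_1)^2-d(\gamma_0,\gamma_1)^2-d(\eta_0,\eta_1)^2\big].
\end{split}
\end{equation}
For $\gamma_0=\eta_0$ this is \eqref{eq:wpc}, as observed in \cite{Ponnoprat}.

Finally, (a) itself implies that $X$ is non-branching. Indeed, suppose two geodesics of $X$ agree on $[0,t]$ with $t>0$, and let $s>t$. Applying \eqref{eq:wpc} to their restrictions to $[0,s]$, viewed as curves of Dirac masses, shows that they agree at $s$.
\end{proof}

\section{A H\"older comparison inequality for every $p$}\label{sec:holder}

Let $X$ be a PC space, let $\gamma$ and $\eta$ be geodesics in $X$, and fix $t\in(0,1)$. Put $\omega=t(1-t)$ and
\begin{equation}\label{eq:names}
\begin{gathered}
a=d(\gamma_0,\gamma_1),\qquad b=d(\eta_0,\eta_1),\qquad A=d(\eta_0,\gamma_1),\qquad B=d(\gamma_0,\eta_1),\\
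m=\max\{a,b\},\qquad e=\frac{d(\gamma_t,\eta_t)}{\omega},\qquad D=\frac{d(\gamma_1,\eta_1)}{1-t}.
\end{gathered}
\end{equation}
The triangle inequality gives
\begin{equation}\label{eq:Dbound}
D\leq2m+e.
\end{equation}
Define $\Psi_m(u)=u^2(m+u)^{p-2}$ for $u>0$, and $\Psi_m(0)=0$. The next lemma says that if two trajectories are much closer at time $t$ than at time $1$, then exchanging their starting points lowers the cost. Its proof is in Appendix~\ref{app}.

\begin{Lemma}\label{lem:swap}
There are $c,C>0$, depending only on $p$, such that
\[
A^p+B^p-a^p-b^p\leq\omega\big(C\,\Psi_m(e)-c\,\Psi_m(D)\big).
\]
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
Rescale $X$ so that $L=1$, and put $w=W_p(\mu_2,\mu_3)\leq1$. By continuity, it is enough to treat $t\in(0,1)$. Represent the two geodesics by random geodesics $\gamma$ and $\eta$ as in Theorem~\ref{th:lift}. By the gluing lemma, we may define them on one probability space so that $(\gamma_t,\eta_t)$ is an optimal coupling. The quantities \eqref{eq:names} become random variables in $L^p$, and
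\begin{equation}\label{eq:norms}
\|m\|_p\leq1,\qquad W_p(\mu^t_{1,2},\mu^t_{1,3})=\omega\|e\|_p,\qquad w\leq(1-t)\|D\|_p.
\end{equation}

Suppose first that $\|e\|_p\geq1$. Then $\|D\|_p\leq3\|e\|_p$ by \eqref{eq:Dbound}, so \eqref{eq:norms} gives $W_p(\mu^t_{1,2},\mu^t_{1,3})\geq tw/3\geq tw^\kappa/3$.

Now let $\|e\|_p<1$, so that $\|D\|_p\leq3$. Both $\gamma_0$ and $\eta_0$ have law $\mu_1$. Hence $(\eta_0,\gamma_1)$ is a coupling of $\mu_1$ and $\mu_2$, and optimality gives $\E A^p\geq\E a^p$. In the same way $\E B^p\geq\E b^p$. Taking expectations in Lemma~\ref{lem:swap}, we obtain
\[
\E\,\Psi_m(D)\leq C\,\E\,\Psi_m(e).
\]
If $p\geq2$, then $D^p\leq\Psi_m(D)$, and H\"older's inequality gives
\[
\|D\|_p^p\leq C\,\E\,\Psi_m(e)\leq C\|e\|_p^2\,\|m+e\|_p^{p-2}\leq C\|e\|_p^2.
\]
If $p<2$, then $\Psi_m(e)\leq e^p$. Applying H\"older's inequality to $D^p=\Psi_m(D)^{p/2}(m+D)^{p(2-p)/2}$ gives
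\[
\|D\|_p^2\leq\|m+D\|_p^{2-p}\,\E\,\Psi_m(D)\leq C\|e\|_p^p.
\]
In both cases $\|e\|_p\geq c\|D\|_p^\kappa$. By \eqref{eq:norms} and $\kappa\geq1$,
\[
W_p(\mu^t_{1,2},\mu^t_{1,3})\geq c\,t(1-t)^{1-\kappa}w^\kappa\geq c\,t\,w^\kappa.\qedhere
\]
\end{proof}

The application to $k$-NN follows the packing argument of \cite{Ponnoprat}, with \eqref{eq:holder} in place of \eqref{eq:wpc}.

\begin{proof}[Proof of Corollary~\ref{cor:knn}]
Suppose that $\mu\in\mathcal F$ lies in $M\geq2$ disconnected balls $\overline B(\nu_i,r_i)$ with $\nu_i\in\mathcal A_n$ and $r_i<s_n$. Put $\rho_i=W_p(\mu,\nu_i)$. Then $W_p(\nu_i,\nu_j)>\max\{\rho_i,\rho_j\}$ for $i\neq j$, which forces $\rho=\min_i\rho_i>0$. Let $\nu_i(r)$ be the point at distance $r$ from $\mu$ on the given geodesic to $\nu_i$.

If $i\neq j$ and $\rho_i\leq\rho_j$, then $W_p(\nu_i,\nu_j(\rho_i))>\rho_j-(\rho_j-\rho_i)=\rho_i$. Apply Theorem~\ref{th:holder} to $\mu$, $\nu_i$ and $\nu_j(\rho_i)$, with $L=2\rho_i$ and $t=\rho/\rho_i$:
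\[
W_p(\nu_i(\rho),\nu_j(\rho))\geq2^{1-\kappa}c_p\,\rho.
\]
So the $M$ points $\varphi(\nu_i(\rho))$ lie in a Euclidean ball of radius $\rho$ and are $2^{1-\kappa}c_p\rho/C_n$-separated. Comparing volumes gives $M\leq(1+2^\kappa C_n/c_p)^{N_n}$. Thus $\mathcal F$ has $\sigma$-finite metric dimension. It is separable because $\W_p(X)$ is, and Theorem~\ref{th:knn} applies.
\end{proof}

\section{Sharpness: examples}\label{sec:examples}

\subsection{The exponent}

The example consists of a row of particles that moves rigidly and one further particle that moves on its own. For $p>2$ the row is fast and the single particle is slow. For $p<2$ their roles are exchanged.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
In this proof, constants may depend on $p$ and $t$, and $\asymp$ denotes equality up to such constants. Put $v=1/(2t)$, and let $g,h\geq0$ be two heights to be chosen. Let $\mu_1$ be uniform on the points $x_k=(k/n,0)$, $0\leq k\leq n$. Let $\mu_2$ be uniform on the points
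\[
y_0=(v,g),\qquad y_k=(k/n,h)\quad(1\leq k\leq n).
\]
Let $\mu_3$ be the mirror image of $\mu_2$ in the vertical line through $(1/2,0)$. This reflection preserves $\mu_1$.

For $H\geq0$, the function $\psi_H(u)=(H^2+u^2)^{p/2}-H^p$ is even and convex, and vanishes only at $0$. We claim that $x_k\mapsto y_k$ is the unique optimal coupling of $\mu_1$ and $\mu_2$, provided that
\begin{equation}\label{eq:opt}
n\,\psi_h(1/n)>\psi_g'(v).
\end{equation}
By Birkhoff's theorem it is enough to compare matchings. Consider a matching that sends $x_j$ to $y_0$. By convexity, this pair saves at most $(j/n)\psi_g'(v)$ compared with the pair $(x_0,y_0)$. The horizontal displacements of the other $n$ points are integer multiples of $1/n$, and their sum is $j/n$. Since $\psi_h(i/n)\geq|i|\,\psi_h(1/n)$ for integers $i$, these points incur an extra cost of at least $j\,\psi_h(1/n)$. So for $j\geq1$ the matching is strictly worse, by \eqref{eq:opt}. For $j=0$, any nonzero horizontal displacement in the row adds cost. This proves the claim.

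With a large constant $K$, choose
\[
(g,h)=\big(0,\ Kn^{1/(p-2)}\big)\quad\text{if }p>2,\qquad(g,h)=\big(Kn^{(p-1)/(2-p)},\ 0\big)\quad\text{if }p<2.
\]
In the first case, $n\psi_h(1/n)\geq\frac p2h^{p-2}/n=\frac p2K^{p-2}$ and $\psi_g'(v)=pv^{p-1}$. In the second case, $n\psi_h(1/n)=n^{1-p}$ and $\psi_g'(v)\leq pvg^{p-2}=pvK^{p-2}n^{1-p}$. So \eqref{eq:opt} holds for all $n$ once $K$ is large. Both geodesics are then unique, and they are mirror images of each other.

Put $N=(n+1)^{1/p}$. At time $t$ the two single particles are both at $(1/2,tg)$, and the two rows differ by a horizontal shift of $1/n$. Hence
\[
N\,W_p(\mu^t_{1,2},\mu^t_{1,3})\leq n^{-(p-1)/p}.
\]
At time $1$, the point $y_0$ is at distance $1/t-1$ from its mirror image. It is at distance at least $|g-h|\to\infty$ from the other atoms of $\mu_3$. The rows still differ by a shift of $1/n$. So $N\,W_p(\mu_2,\mu_3)\asymp1$ for large $n$.

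Finally, $(NL/2)^p=nh^p+(g^2+v^2)^{p/2}$. This gives $NL\asymp n^{2(p-1)/(p(p-2))}$ if $p>2$, and $NL\asymp n^{(p-1)/(2-p)}$ if $p<2$. In both cases $(NL)^{\kappa-1}\asymp n^{(p-1)/p}$. Therefore $W_p(\mu_2,\mu_3)/L\asymp(NL)^{-1}\to0$ and
\[
\frac{W_p(\mu^t_{1,2},\mu^t_{1,3})}{L}\leq C(NL)^{-\kappa}\asymp\left(\frac{W_p(\mu_2,\mu_3)}{L}\right)^{\kappa}.\qedhere
\]
\end{proof}

\subsection{The non-branching assumption}

The implication (c) $\Rightarrow$ (d) in Theorem~\ref{th:rigid} needs some restriction on the geodesics of $X$.

\begin{Ex}\label{ex:L1}
Let $X=L^1(0,1)$ and $1<p<\infty$. Any three finitely supported measures on $X$ admit geodesics in $\W_p(X)$ that satisfy \eqref{eq:wpc}, although $X$ is not PC.
\end{Ex}

\begin{proof}
Let $f_1,\dots,f_n$ list the atoms of the three measures. Repeated bisection with Lyapunov's convexity theorem gives an increasing family of sets $(E_t)_{t\in[0,1]}$, from the empty set to $(0,1)$, with $\int_{E_t}|f_i-f_j|=t\|f_i-f_j\|_1$ for all $i,j,t$. The curve $\gamma^{ij}_t$ that equals $f_j$ on $E_t$ and $f_i$ elsewhere is a geodesic from $f_i$ to $f_j$, and
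\[
\|\gamma^{ij}_t-\gamma^{kl}_t\|_1=(1-t)\|f_i-f_k\|_1+t\|f_j-f_l\|_1\geq t\|f_j-f_l\|_1.
\]
Move optimal couplings along these curves to obtain $\mu^t_{1,2}$ and $\mu^t_{1,3}$. Any coupling of these two measures lifts to a coupling of the curves. Its endpoints form a coupling of $\mu_2$ and $\mu_3$ whose cost is at most $t^{-p}$ times as large. This proves \eqref{eq:wpc}.
\end{proof}

\section{Conclusion and open problems}

Over non-branching geodesic base spaces, the known examples of weakly positively curved Wasserstein spaces are the only ones: $p=1$, intervals, and $p=2$ over non-negative Alexandrov curvature. For the other exponents, non-negative curvature of the base still gives a comparison inequality that is linear in time, with optimal H\"older exponent $\max\{p/2,2/p\}$. This suffices for the packing argument behind the consistency of $k$-NN.

We close with three questions.
\begin{itemize}
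\item Does (b) imply (d) in Theorem~\ref{th:rigid} without the non-branching assumption? Example~\ref{ex:L1} shows that a proof could not use finitely supported measures alone.
\item What is the optimal exponent in \eqref{eq:holder} when the base space is $\R^n$ with the $\ell^q$ norm?
\item For which $X$ does $\W_2(X)$ satisfy \eqref{eq:wpc} up to a constant factor?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:swap}}\label{app}

We keep the notation \eqref{eq:names}, and put
\[
T=A^p+B^p-a^p-b^p,\qquad A_0=(1-t)a+tb,\qquad B_0=ta+(1-t)b.
\]
Switching from one geodesic to the other at time $t$ gives
\begin{equation}\label{eq:tri}
A\leq A_0+\omega e,\qquad B\leq B_0+\omega e.
\end{equation}
Since $A_0,B_0\leq m$, it follows that
\begin{equation}\label{eq:linear}
A^p+B^p\leq A_0^p+B_0^p+2p(m+e)^{p-1}\omega e.
\end{equation}

\medskip\noindent\textbf{Case 1: $e\geq m/10$.}
By convexity $A_0^p+B_0^p\leq a^p+b^p$, so \eqref{eq:linear} gives $T\leq C\omega e^p$. By \eqref{eq:Dbound}, $\Psi_m(D)\leq(m+D)^p\leq(31e)^p$. Also $\Psi_m(e)\geq e^p/121$. Hence $T+\omega\Psi_m(D)\leq C\omega\Psi_m(e)$, as required.

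\medskip
In the remaining cases $e<m/10$. After rescaling, and exchanging $\gamma$ and $\eta$ if necessary, we may assume that $b=m=1$ and $a=1-\delta$ with $0\leq\delta\leq1$. Then $e<1/10$ and $D\leq3$. On $[0,3]$ the function $\Psi_1(u)$ is comparable to $u^2$, so it is enough to prove
\begin{equation}\label{eq:goal}
T\leq\omega(Ce^2-cD^2).
\end{equation}
We will use the strict convexity estimate
\begin{equation}\label{eq:gain}
a^p+b^p-A_0^p-B_0^p=\int_0^{t\delta}\!\!\int_0^{(1-t)\delta}p(p-1)(a+u+v)^{p-2}\,du\,dv\geq c\,\omega\delta^2.
\end{equation}
It holds because $a+u+v\in[1/2,1]$ on at least a quarter of the rectangle of integration.

\medskip\noindent\textbf{Case 2: $\delta\geq1/2$.}
Here $e\leq2\delta e$ and $D\leq6\delta$. By \eqref{eq:linear} and \eqref{eq:gain}, $T\leq\omega(C\delta e-c\delta^2)$. Young's inequality gives $T\leq\omega(Ce^2-c\delta^2)$ with new constants, and \eqref{eq:goal} follows.

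\medskip\noindent\textbf{Case 3: $\delta<1/2$.}
This is the only case that uses the curvature of $X$. Put $D_0=d(\gamma_0,\eta_0)/t$. Inequality \eqref{eq:twice} reads
\begin{equation}\label{eq:quad}
A^2+B^2-a^2-b^2\leq\omega(e^2-D_0^2-D^2).
\end{equation}
Comparing the lengths of $\gamma$ and $\eta$ on $[0,t]$ and on $[t,1]$ by the triangle inequality gives $\delta\leq D_0+e$ and $\delta\leq D+e$. With $K=\max\{D^2-\delta^2,0\}$, these imply
\[
\delta^2-D_0^2\leq2\delta e,\qquad\delta^2-D^2\leq2\delta e-K.
\]
Put $P=A^2-A_0^2$, $Q=B^2-B_0^2$ and $q=\omega(e^2+4\delta e)$. Since $A_0^2+B_0^2=a^2+b^2-2\omega\delta^2$, we deduce from \eqref{eq:quad} that
\[
P+Q\leq q-\omega K.
\]

By \eqref{eq:tri} we have $P,Q\leq3\omega e$, and also $0\leq q\leq3\omega e$. We can therefore choose $\hat P\in[P,3\omega e]$ and $\hat Q\in[Q,3\omega e]$ with $\hat P+\hat Q=q$. These numbers satisfy
\[
|\hat P|,|\hat Q|\leq3\omega e\leq e,\qquad(\hat P-P)+(\hat Q-Q)\geq\omega K.
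\]
Every point between $A_0^2$ and $A_0^2+\hat P$, or between $B_0^2$ and $B_0^2+\hat Q$, lies in $[1/8,2]$ and within $2\delta+e$ of $1$.

Let $f(u)=u^{p/2}$. Its derivative is Lipschitz on $[1/8,2]$. Moreover, $f(u)-f(u')\geq c(u-u')$ whenever $u\in[1/8,2]$ and $0\leq u'\leq u$, because $1-x^{p/2}\geq\min\{1,p/2\}(1-x)$ on $[0,1]$. Using the second fact and then the first, we get
\begin{align*}
A^p+B^p&=f(A_0^2+P)+f(B_0^2+Q)\\
&\leq f(A_0^2+\hat P)+f(B_0^2+\hat Q)-c\,\omega K\\
&\leq A_0^p+B_0^p+f'(1)\,q+C\omega e(\delta+e)-c\,\omega K.
\end{align*}
Together with \eqref{eq:gain}, this gives $T\leq\omega\big(Ce^2+C\delta e-c\,\delta^2-cK\big)$. Young's inequality absorbs the term $C\delta e$, and $\delta^2+K\geq D^2$. This proves \eqref{eq:goal}. \qed

\end{document}
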